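\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,times}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\dape}{\textbf{DAPE}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sm}{sm}

\title{Unavoidable Commissions of Online Portfolio Ensembles\\ under Price Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

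\begin{document}
\maketitle

\begin{abstract}
An ensemble that mixes $d$ portfolio selection algorithms must trade whenever its holding leaves the convex hull of their recommendations. We study how much turnover it needs online when little would have sufficed in hindsight. At constant prices this is convex body chasing, where the competitive ratio is finite and randomization is useless. Price drift destroys both properties. Take arbitrary base algorithms, at least $d\ge2$ stocks whose daily log returns differ by at most $\sigma\le1$, and a horizon $T$ that is large in terms of $d$ and $\sigma$. If some buy-and-hold portfolio stays in the hull, the minimax turnover of randomized ensembles, against an oblivious adversary, is $\Theta(d\log T)$. If a total turnover of one suffices in hindsight, it is $\Theta(d\sigma T\log\log T/\log T)$. For deterministic ensembles both quantities are $\Theta(d)$ times larger. No bound depends on the number of stocks.
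\end{abstract}

\section{Introduction}

In online portfolio selection, a problem going back to \citet{Cover91}, an investor divides her wealth among stocks day after day, with no statistical model of their prices. Many algorithms that do well in this game trade so heavily that commissions ruin them. \citet{UE16} proposed to combine several such \emph{base algorithms} in an ensemble, called CAPE, whose design rests on a geometric observation. Every mixture of today's recommendations lies in their convex hull, so any ensemble of them pays at least for the distance from its holding to that hull. CAPE escapes this payment through an artificial expert that recommends keeping the current holding.

The observation concerns a single day. Over many days the hull leaves room for planning: a well chosen mixture may remain inside it for a long time, carried along by the prices at no cost. This leads to our question. \emph{If one could have stayed in the hull almost for free, how much must an online ensemble pay to stay there?}

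We answer this question up to absolute constant factors, for two meanings of ``almost for free''. Suppose there are $d\ge2$ arbitrary base algorithms, $T$ days, and at least $d$ stocks whose daily log returns differ by at most $\sigma\le1$. The minimax turnover is as follows (Corollary~\ref{cor:main}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
\hline
Sufficient in hindsight & Randomized & Deterministic\\
\hline
trading on $S$ days & $\Theta\big(d\,(S+1)\ln H\big)$ & $\Theta\big(d^2(S+1)\ln H\big)$\\
total turnover $B<\sigma^6T$ & $\Theta\big(d\,\sigma T\,(\ln L)/L\big)$ & $\Theta\big(d^2\sigma T\,(\ln L)/L\big)$\\
\hline
\end{tabular}
\end{center}
Here
\begin{equation}\label{eq:HL}
H\eqdef\frac{\sigma T}{S+1},\qquad L\eqdef\min\Big\{\sigma T,\ \ln\frac TB\Big\},
\end{equation}
with $L=\sigma T$ if $B=0$. The first row requires $H$, and the second $L$, to exceed a fixed power of $d$. Randomized ensembles face an oblivious adversary.

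Two features of the table stand out. First, raising the hindsight turnover from zero to one raises the online turnover from logarithmic to almost linear in $T$. In particular, no ensemble has a finite competitive ratio, even with two stocks. Second, randomization saves a factor of order $d$, although the feasible sets are convex and the cost of a trade is a norm.

The upper bounds are attained by two versions of one strategy, which needs to know none of $T$, $\sigma$, $S$ and $B$, but whose running time is exponential in $d$. The lower bounds remain valid for ensembles that use the artificial expert and are charged, at a daily rate of at least $\sigma$, for their distance from the hull.

\section{Online Portfolio Ensembles}

There are $n$ stocks and $T$ days. A \emph{portfolio} is a point of the probability simplex $\Delta_n$, and distances between portfolios, including $\dist$, are measured in $\ell_1$. The \emph{market vector} $\bX_t=(x_1^t,\dots,x_n^t)$ lists the positive factors by which prices change on day $t$. Its \emph{spread} is
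\[
\sigma_t\eqdef\ln\big(\max_i x^t_i/\min_i x^t_i\big),
\]
and we assume throughout that $\sigma_t\le\sigma$ for some $\sigma\in(0,1]$. For a positive vector $\bx$ and a portfolio $\bb$, let
\[
\bx\odot\bb\eqdef(x_1b_1,\dots,x_nb_n)/\langle\bx,\bb\rangle .
\]
An investor who plays $\bb_t$ on day $t$ enters the next day with the \emph{holding} $\hat\bb_t\eqdef\bX_t\odot\bb_t$. We write $\pi_{a,t}$ for the coordinatewise product of $\bX_a,\dots,\bX_{t-1}$, so that a portfolio $\bb$ bought on day $a$ and left alone has become $\pi_{a,t}\odot\bb$ by day $t$. We also put $V(a,t)\eqdef\sum_{s=a}^{t-1}\sigma_s$ and $V\eqdef\sum_{s=1}^T\sigma_s\le\sigma T$.

At the start of day $t$, the $d\ge2$ base algorithms announce their portfolios, which form the columns of a matrix $\bP_t=(P_{t,1},\dots,P_{t,d})$. We treat these algorithms as black boxes, so $\bP_t$ is arbitrary. The \emph{hull} of day $t$ is $K_t\eqdef\conv(\bP_t)$, and a sequence of portfolios is \emph{feasible} if its $t$th term lies in $K_t$ for all $t$. An online \emph{strategy} selects $\bb_t\in K_t$ after seeing $\bP_1,\dots,\bP_t$ and $\bX_1,\dots,\bX_{t-1}$.

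\subsection{Introducing Turnover Benchmarks}

The \emph{turnover} of a sequence is
\[
\sum_{t=2}^T\|\bb_t-\hat\bb_{t-1}\|_1 ,
\]
and the sequence \emph{trades} on day $t\ge2$ if the corresponding term is nonzero. At commission rate $\gamma$, that trade multiplies wealth by $1-\frac\gamma2\|\bb_t-\hat\bb_{t-1}\|_1$. Hence, for $\gamma\le1/2$, the logarithmic wealth lost to commissions is between $\gamma/2$ and $\gamma$ times the turnover.

We consider two classes of inputs $(\bP_t,\bX_t)_{t\le T}$. In $\mathcal I_{\rm days}(S)$ some feasible sequence trades on at most $S$ days. In $\mathcal I_{\rm turn}(B)$ some feasible sequence has turnover at most $B$. The \emph{minimax turnover} of a class is the infimum over strategies of the worst expected turnover on the class, the input being fixed before any coins are tossed. To state both cases at once, we set
\[
\kappa\eqdef1\ \text{ for randomized strategies},\qquad \kappa\eqdef2\ \text{ for deterministic ones}.
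\]

Always making the cheapest feasible trade is a poor strategy, even for $S=0$. Let $n=d=2$ and $K_1=\Delta_2$, and suppose by symmetry that the first portfolio has $b_1\ge1/2$. Let every later hull be $\{b_1\le1/2\}$ and every market vector be $(e^\sigma,1)$. The cheapest trade then costs at least $\tanh(\sigma/2)$ every day, whereas holding stock~2 costs nothing.

\section{Related Work and Contributions}

Most work on commissions in adversarial portfolio selection bounds regret in wealth. \citet{BK99} analyzed universal portfolios under proportional costs, \citet{KS11} competed with portfolios that are rebalanced on a few days, and \citet{DJB13} discouraged trading with an $\ell_1$ penalty. The regret bound of \citet{UE16} concerns logarithmic loss plus a penalty on the weight given to the base algorithms. None of these results compares the turnover of an ensemble with the least turnover that its hulls permit.

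At constant prices that comparison is an instance of \emph{convex body chasing}, introduced by \citet{FL93}. \citet{BLLS19} obtained a finite competitive ratio in every dimension, and \citet{AGGT20} and \citet{Sellke20} made it linear in the dimension. Linear growth is necessary in every norm \citep{Christianson26}. In Euclidean space, the dimension of the requests can replace that of the space \citep{AGG20}. In our notation, Sellke's theorem gives turnover $O(n(B+1))$ when prices never move. Randomization does not help in these problems, because playing the mean position of a randomized algorithm costs no more \citep{Bansal15}.

These results do not carry over to a moving market. The map $\bb\mapsto\bx\odot\bb$ can magnify a negligible trade until it affects the whole portfolio. It is also not affine, so the mean of several portfolios that are left alone need not itself be a portfolio that is left alone.

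Our contribution is to determine the effect of this drift in the regimes stated above. We know of no earlier bounds for the problem. The strategy searches among mixtures on a logarithmic scale and runs Sellke's algorithm inside small boxes, on which drift is harmless. To choose a box it uses one of two known devices: the random choice of a surviving state from uniform metrical task systems \citep{BLS92}, or cutting at centerpoints \citep[see][]{BO17}. A related search over grid points appears in the fixed point algorithm of \citet{CLY24}.

The main step is the deterministic lower bound, which shows that the factor $d$ lost by centerpoints cannot be recovered. The adversary uses prices to drive the strategy into a single stock and then limits that stock, at the expense of only an $O(1/d)$ fraction of its own options. To sustain this for order $d^2\ln H$ rounds, we adapt the density restoring argument of lifting theorems in communication complexity \citep{RM99,GPW17}.

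\section{Drift Aware Portfolio Ensemble}

Our \emph{drift aware portfolio ensemble} (\dape) divides time into \emph{phases}, and phases into \emph{stages}. A stage has an opening day $a$ and a \emph{cap} $R\ge2d$, and contains only days $t$ with $V(a,t)\le R$.

During a stage, \dape\ looks for a mixture of the opening day's recommendations that could have been left alone. For $\bw\in\Delta_d$ let
\[
h_t(\bw)\eqdef\pi_{a,t}\odot(\bP_a\bw).
\]
With tolerances $\delta_a\eqdef0$ and $\delta_t\eqdef(t-a)^{-2}$ for $t>a$, the mixtures still in contention are
\[
C_t\eqdef\{\bw\in\Delta_d:\ \dist(h_s(\bw),K_s)\le\delta_s\ \text{ for all } a\le s\le t\}.
\]
Thus $C_a=\Delta_d$. Each $h_s$ is linear-fractional and maps segments into segments, so the sets $C_t$ are compact, convex and decreasing.

Put $\eta\eqdef e^{-R}/d^2$. To each $\bc\in[0,1]^d$ we attach a box, and a norm in which the box has diameter one:
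\[
Q(\bc)\eqdef\prod_{j=1}^d\big[c_j,\ (1+\tfrac1d)c_j+\eta\big],\qquad
|\bv|_{\bc}\eqdef\max_j\frac{|v_j|}{c_j/d+\eta}.
\]
Call $\bc$ \emph{alive} on day $t$ if $Q(\bc)$ meets $C_t$, and let $A_t$ be the set of alive points. The condition $\bw\in Q(\bc)$ is a system of linear inequalities in the pair $(\bc,\bw)$. Hence the sets $A_t$ are also compact, convex and decreasing.

Let $\cG$ consist of the points of $[0,1]^d$ with all coordinates in $\{0\}\cup\{\eta(1+\frac1d)^i:i=0,1,\dots\}$. Rounding $\bw\in\Delta_d$ down to this grid gives a point $\bc$ with $\bw\in Q(\bc)$, so some grid point is alive whenever $C_t\neq\emptyset$. A coordinate takes at most $2+2d(R+2\ln d)\le R^3$ values, and therefore
\begin{equation}\label{eq:grid}
\ln|\cG|\le3d\ln R .
\end{equation}

\dape\ maintains an alive point $\bc$, its \emph{anchor}, and replaces it only when it dies or a new stage opens. The two versions differ only in how they select anchors.
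\begin{itemize}
\item The randomized version orders $\cG$ uniformly at random when the stage opens, and selects the first alive point.
\item The deterministic version selects a centerpoint of $\cG\cap A_t$ (see Lemma~\ref{lem:center}), which is alive because $A_t$ is convex.
\end{itemize}
While the anchor lives, the \emph{chaser} of Lemma~\ref{lem:chase} keeps a mixture in $Q(\bc)\cap C_t$. The pseudo-code is given in Algorithm~\ref{alg:dape}. Opening a stage sets $a=t$ and redefines all the objects above. Note that the phases, the stages and the sets $A_t$ depend on the input alone.

\begin{algorithm}[tb]
\caption{DAPE}\label{alg:dape}
\begin{algorithmic}
\State {\bfseries Input:} $d$ base algorithms
\For{$t=1$ {\bfseries to} $T$}
  \State {\bf Receive} the base portfolios $\bP_t$
  \If{$t>1$ and $V(a,t)>R$}
     \State {\bf Open} a stage of the current phase with cap $R\gets R^2$
  \ElsIf{$t=1$ or $C_t=\emptyset$}
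     \State {\bf Open} a new phase, and its first stage with cap $R\gets2d$
  \EndIf
  \If{$t=a$ or $\bc\notin A_t$}
     \State {\bf Select} a new anchor $\bc$ and any $\bw_t\in Q(\bc)\cap C_t$
     \State {\bf Start} a chaser for the norm $|\cdot|_{\bc}$ at $\bw_t$
  \Else
     \State {\bf Pass} the set $Q(\bc)\cap C_t$ to the chaser and obtain $\bw_t$
  \EndIf
  \State {\bf Play} a point $\bb_t\in K_t$ nearest to $h_t(\bw_t)$, and observe $\bX_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Turnover Analysis}

We rely on two known results.

\begin{lemma}[\citealp{Sellke20}]\label{lem:chase}
For every norm on $\reals^d$ and every starting point, there is a deterministic online algorithm that answers each set in a sequence of nonempty compact convex sets with a point of that set. The length of its path is at most $d$ times that of the shortest path from the same start that visits the sets in order.
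\end{lemma}

\begin{lemma}[\citealp{Rado46}]\label{lem:center}
Every finite nonempty $G\subset\reals^d$ has a \emph{centerpoint}: a point of $\conv(G)$ such that every closed halfspace containing it contains at least $|G|/(d+1)$ points of $G$.
\end{lemma}

For nonzero nonnegative vectors $\bu,\bu'$, the triangle inequality gives
\begin{equation}\label{eq:norm}
\Big\|\frac{\bu}{\|\bu\|_1}-\frac{\bu'}{\|\bu'\|_1}\Big\|_1\le\frac{2\|\bu-\bu'\|_1}{\|\bu\|_1}.
\end{equation}
This limits how far prices can magnify a trade.

\begin{lemma}\label{lem:drift}
Price changes whose spreads sum to at most $v$ multiply the distance between two portfolios by at most $2e^v$. If these price changes are interleaved with trades of total turnover $\tau$, the final portfolio is within $2e^v\tau$ of the one obtained without the trades.
\end{lemma}

\begin{proof}
The entries of the product of the market vectors are within a factor $e^v$ of each other, so the first claim follows from \eqref{eq:norm}. For the second, cancel the trades one at a time from last to first, and apply the first claim to each cancellation.
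\end{proof}

\begin{lemma}\label{lem:stage}
The expected turnover of \dape\ on the days of a stage with cap $R$ is at most $35d^\kappa\ln R$.
\end{lemma}

\begin{proof}
We first count anchors. For the randomized version, list the grid points by decreasing lifetime, breaking ties in a fixed way. The $i$th point can be selected only if it precedes the first $i-1$ in the random order, which has probability $1/i$. The expected number of anchors is thus at most $1+\ln|\cG|$.

For the deterministic version, suppose that the anchor dies on day $t$. Since $A_t$ is compact and convex, some closed halfspace contains the anchor and misses $A_t$. At least a fraction $1/(d+1)$ of the grid points that were alive when the anchor was selected are therefore dead. Every selection finds an alive grid point, so there are at most $1+(d+1)\ln|\cG|$ anchors. By \eqref{eq:grid}, both counts are at most $5d^\kappa\ln R$.

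Next, let $t$ be a day of the stage and $\bw,\bw'\in Q(\bc)\cap\Delta_d$. The numbers $\nu_j\eqdef\langle\pi_{a,t},P_{a,j}\rangle$ are within a factor $e^R$ of each other. Using \eqref{eq:norm} and $c_j\le w_j$, we get
\[
\|h_t(\bw)-h_t(\bw')\|_1
\le2|\bw-\bw'|_{\bc}\,\frac{\sum_j(w_j/d+\eta)\nu_j}{\sum_jw_j\nu_j}
\le2\Big(\frac1d+d\eta e^R\Big)|\bw-\bw'|_{\bc}
=\frac4d|\bw-\bw'|_{\bc}.
\]
Recall that $\|\bb_s-h_s(\bw_s)\|_1\le\delta_s$ and $h_t(\bw)=\bX_{t-1}\odot h_{t-1}(\bw)$. On a day without a new anchor, Lemma~\ref{lem:drift} and $\sigma\le1$ therefore give
\[
\|\bb_t-\hat\bb_{t-1}\|_1\le\delta_t+\frac4d|\bw_t-\bw_{t-1}|_{\bc}+2e\,\delta_{t-1}.
\]
The first and last terms sum to at most $11$ over the stage. The sets passed to one chaser are nested and lie, along with its starting point, in a box of diameter one. A path of length at most one visits them all, so by Lemma~\ref{lem:chase} the middle terms sum to at most $4$ per anchor. A day with a new anchor costs at most $2$. The expected total is at most $6\cdot5d^\kappa\ln R+11\le35d^\kappa\ln R$.
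\end{proof}

Let the phases open on days $a_1=1<a_2<\dots<a_N$, and put $a_{N+1}\eqdef T+1$, $\ell_i\eqdef a_{i+1}-a_i$ and $V_i\eqdef V(a_i,a_{i+1})$.

\begin{lemma}\label{lem:phase}
For each $i<N$, every feasible sequence has turnover greater than $\frac12\ell_i^{-2}e^{-V_i}$ on the days $a_i+1,\dots,a_{i+1}$.
\end{lemma}

\begin{proof}
Let $(\bu_t)$ be feasible, let $a$ be the opening day of the last stage of phase $i$, and write $\bu_a=\bP_a\bw$ with $\bw\in\Delta_d$. The phase ended because $C_{a_{i+1}}$ was empty. Hence some day $s$ with $a<s\le a_{i+1}$ has
\[
\|h_s(\bw)-\bu_s\|_1\ge\dist(h_s(\bw),K_s)>\delta_s\ge\ell_i^{-2}.
\]
Since $h_s(\bw)$ is what $\bu_a$ becomes without trades, Lemma~\ref{lem:drift} completes the proof.
\end{proof}

\begin{thm}\label{thm:upper}
For every number of stocks, the expected turnover of \dape\ is at most
\begin{enumerate}
\item[(i)] $140\,d^\kappa(S+1)\ln\big(2d+\frac V{S+1}\big)$ on every input in $\mathcal I_{\rm days}(S)$;
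\item[(ii)] $1260\,d^\kappa\sigma T\ln(2d+L)/L$ on every input in $\mathcal I_{\rm turn}(B)$, if $B<\sigma^6T$.
\end{enumerate}
\end{thm}

\begin{proof}
A cap is squared only after the spreads of its stage have exceeded it, so the last cap of phase $i$ is at most $\max\{2d,V_i^2\}$. The logarithms of the caps double from stage to stage, and so sum to at most $4\ln(2d+V_i)$. By Lemma~\ref{lem:stage} and concavity, the expected turnover is at most
\begin{equation}\label{eq:total}
140\,d^\kappa\sum_{i=1}^N\ln(2d+V_i)\le140\,d^\kappa N\ln(2d+V/N).
\end{equation}
The right side increases with $N$. Lemma~\ref{lem:phase} gives $N\le S+1$, which proves (i).

For (ii) it suffices to show that $N\le9\sigma T/L$. This is clear if $N=1$, because $L\le\sigma T$. Otherwise put $F=N-1$ and $x=\sigma T/F$. Lemma~\ref{lem:phase} and two applications of the inequality of arithmetic and geometric means give
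\[
B\ge\frac12\sum_{i=1}^F\ell_i^{-2}e^{-V_i}\ge\frac F2\Big(\frac FT\Big)^2e^{-\sigma T/F}=\frac{\sigma^3T}{2x^3e^x}.
\]
Since $\ln2+3\ln x\le3x$ and $B<\sigma^6T$, we obtain
\[
\ln(T/B)\le3\ln(1/\sigma)+4x\le\tfrac12\ln(T/B)+4x.
\]
Thus $x\ge L/8$, and $N\le1+8\sigma T/L\le9\sigma T/L$.
\end{proof}

\section{Matching Lower Bounds}

We prove the lower bounds for a wider class of strategies, which may use the artificial expert of \citet{UE16}. A \emph{relaxed strategy} selects $\bb_1\in K_1$, and later $\bb_t\in\conv(K_t\cup\{\hat\bb_{t-1}\})$. Leaving the hull must carry some price, or else never trading would be optimal. We fix any rate $\mu\ge\sigma$ and define the \emph{cost} as the turnover plus $\mu\sum_t\dist(\bb_t,K_t)$. For an ordinary strategy, cost and turnover coincide.

Let $n\ge d$. In the constructions, $H$ is any number with $H\ge d^\alpha$, where $\alpha$ is a sufficiently large absolute constant. Let $m$ be the largest power of two not exceeding $\sqrt H$. By the choice of $\alpha$, we have $\ln m\ge\frac13\ln H$, and $m$ exceeds each of the fixed polynomials in $d$ required below.

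The base algorithms will recommend only the first $k\le d$ stocks, so we regard portfolios as points of $\Delta_k$. The other stocks copy the price of stock~1. If $\bp\in\reals^k$ is the current vector of log prices, an investor with $e^{y_i}$ shares of each stock $i$ has the portfolio $\sm(\by+\bp)$, where $\sm(\mathbf z)_i\eqdef e^{z_i}/\sum_je^{z_j}$. A day is \emph{free} if its hull is $\Delta_k$. We build inputs from two operations.
\begin{itemize}
\item A \emph{move} changes $\bp$ linearly from one point of $[-5m,5m]^k$ to another over $\lceil20m/\sigma\rceil$ free days. Each of these days has spread at most $\sigma$.
\item A \emph{test} presents one hull $K$, with at most $d$ vertices, for $\lceil1/\sigma\rceil$ days at constant prices.
\end{itemize}
A strategy that enters a test with holding $\bb$ incurs cost at least $\dist(\bb,K)$ during the test. Indeed, if $\bb'$ is the closest to $K$ of the portfolios it plays there, its turnover is at least $\|\bb-\bb'\|_1$ and its penalty is at least $\dist(\bb',K)$.

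A \emph{block} is a sequence of operations that begins with a move from $\bp=0$ and ends with a move back to $0$. A \emph{witness} for a block is a vector $\by\in[0,4m]^k$ such that, at every test, $\sm(\by+\bp)$ lies in the hull. It describes a feasible sequence that does not trade within the block. The blocks below have $O(d^3\ln H)$ operations of $O(\sqrt H/\sigma)$ days each. By the choice of $\alpha$, they last at most $H/\sigma$ days.

\begin{lemma}\label{lem:rand}
There is a distribution over blocks, each with a witness, on which every relaxed strategy has expected cost at least $\frac12(d-1)\log_2m$, whatever its history.
\end{lemma}

\begin{proof}
Let $k=d$ and $y_1=0$, and draw $y_2,\dots,y_d$ independently and uniformly from $\{0,4,\dots,4(m-1)\}$. For $i=2,\dots,d$ in turn, the block reveals $y_i$ by $\log_2m$ steps of bisection.

In one step, let $z$ be the midpoint of the values still possible for $y_i$, so that $|y_i-z|\ge2$. Move to $p_1=0$, $p_i=-z$ and $p_j=-5m$ for all other $j$. Let $i^*=i$ if $y_i>z$, and $i^*=1$ otherwise. Test with the simplex $\{\bb\in\Delta_k:b_{i^*}\ge3/4\}$, which has $d$ vertices. Since $de^{-m}\le e^{-2}$, we have $\sm(\by+\bp)_{i^*}\ge1/(1+2e^{-2})>3/4$. Hence $\by$ is a witness.

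Given everything that precedes a test, its two possible hulls are equally likely. They are at distance at least one from each other, so the test has expected cost at least $1/2$.
\end{proof}

Against a deterministic strategy, the adversary can force a constant cost while revealing only $O(1/d)$ bits.

\begin{lemma}\label{lem:det}
Let $d\ge18$ and $k=\lfloor d/2\rfloor+1$. For every deterministic relaxed strategy, whatever its history, there is a block with a witness on which the cost is at least $q/72$, where $q\eqdef\lfloor k^2\ln m/40\rfloor$.
\end{lemma}

\begin{proof}
The adversary keeps a set $Y$ of candidate witnesses, initially $\{1,\dots,m\}^k$, and a set $J$ of stocks, initially $\{1,\dots,k\}$. Probabilities and expectations refer to a uniform $\by\in Y$. The block consists of $q$ rounds of the following four steps, and a final move to $0$.

\emph{Step 1: remove likely ties.} While there are distinct $i,j\in J$ and an integer $z$ with $\Pr[y_i-y_j=z]>m^{-1/2}$, restrict $Y$ to this event and remove $i$ from $J$. This preserves the property that a member of $Y$ is determined by its coordinates in $J$.

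\emph{Step 2: balance the prices.} Move to a vector $\bp$ that equals $-2m$ outside $J$, lies in $[0,m]$ on $J$, and satisfies
\begin{equation}\label{eq:balance}
\mathbb E\,\frac{e^{y_i+p_i}}{\sum_{j\in J}e^{y_j+p_j}}=\frac1{|J|}\qquad\text{for all }i\in J .
\end{equation}
To find one, minimize $\mathbb E\ln\sum_{j\in J}e^{y_j+p_j}-\frac1{|J|}\sum_{j\in J}p_j$ over $\reals^J$. This function is unchanged when a constant is added to all coordinates, and it is at least $(\max_jp_j-\min_jp_j)/|J|$. It therefore has a minimizer with $\min_jp_j=0$, and \eqref{eq:balance} says that the gradient vanishes there. If $p_i>m$ and $p_j=0$, then $y_i+p_i>y_j+p_j$ on all of $Y$, contradicting \eqref{eq:balance}. So the minimizer lies in $[0,m]^J$.

\emph{Step 3: concentrate the holding.} Start with $I=\{1,\dots,k\}$. While $|I|>1$, split $I$ into two parts of sizes as equal as possible, and replace $I$ by the part on which the strategy's current holding has more weight. Then make a move that adds $\ln9$ to the log prices of the stocks in $I$. This takes at most $\lceil\log_2k\rceil$ moves. It ends with $I=\{i\}$ for some stock $i$, and with log prices $\bp+\bv$, where $\bv\in[0,3k]^k$.

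\emph{Step 4: limit that stock.} Test with $\{\bb\in\Delta_k:b_i\le1/4\}$. This polytope has the $2(k-1)\le d$ vertices $\be_j$ and $\frac34\be_j+\frac14\be_i$, $j\ne i$. Delete from $Y$ every $\by$ with $\sm(\by+\bp+\bv)_i>1/4$.

\emph{Every round costs at least $1/72$.} Suppose that the turnover in Step~3 is at most $1/72$. We claim that the holding has weight at least $1/2$ on $I$ after every move, as it does initially. The heavier part has weight at least $1/4$. Without trades, the move would raise this weight to at least $3/4$. The spreads of the move sum to $\ln9$, so by Lemma~\ref{lem:drift} the trades change the outcome by at most $18/72=1/4$. This proves the claim. The strategy thus enters the test with weight at least $1/2$ on stock $i$, and the test costs at least $1/2$.

\emph{If $|J|\ge k/2$, Step~4 deletes at most a fraction $5/k$ of $Y$.} Put $W=3k+2$. A deleted $\by$ satisfies
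\begin{equation}\label{eq:near}
y_i+p_i>y_j+p_j-W\qquad\text{for all }j .
\end{equation}
If $i\notin J$ this is impossible, because $y_i+p_i\le-m\le-W$, whereas $y_j+p_j\ge1$ for $j\in J$. So let $i\in J$. By Step~1, the probability that $|y_i+p_i-y_j-p_j|\le W$ for some $j\in J\setminus\{i\}$ is at most $k(2W+1)m^{-1/2}\le1/k$. By \eqref{eq:near}, any other deleted $\by$ has $y_i+p_i>y_j+p_j+W$ for all $j\in J\setminus\{i\}$. The ratio in \eqref{eq:balance} is then at least $1/(1+ke^{-W})\ge1/2$. By Markov's inequality this has probability at most $2/|J|\le4/k$.

\emph{The bound $|J|\ge k/2$ holds in every round.} Assume that it held in all earlier rounds, and let $r=k-|J|$ after Step~1 of the current one. Each of the $r$ removals kept at least a fraction $m^{-1/2}$ of $Y$. Since $k\ge10$, each earlier test kept at least a fraction $1-5/k\ge e^{-10/k}$. On the other hand, members of $Y$ are determined by $k-r$ coordinates. Hence
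\[
m^{k-r/2}e^{-10q/k}\le|Y|\le m^{k-r},
\]
which gives $r\le20q/(k\ln m)\le k/2$.

Consequently $Y$ is nonempty after the last round, and any of its members is a witness.
\end{proof}

\begin{thm}\label{thm:lower}
There are absolute constants $\alpha,\beta>0$ such that the following holds for $n\ge d\ge2$ and $\sigma\in(0,1]$, with $H$ and $L$ as in \eqref{eq:HL}. Every relaxed strategy has expected cost at least
\begin{enumerate}
\item[(i)] $\beta d^\kappa(S+1)\ln H$ on some input in $\mathcal I_{\rm days}(S)$, if $H\ge d^\alpha$;
\item[(ii)] $\beta d^\kappa\sigma T(\ln L)/L$ on some input in $\mathcal I_{\rm turn}(B)$, if $L\ge d^\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}
We concatenate blocks and pad the input to $T$ days with free days at constant prices. Against a deterministic strategy with $d\ge18$, we construct the blocks one after another by Lemma~\ref{lem:det}. Simulating the strategy turns this construction into a fixed input. In all other cases we draw independent blocks from Lemma~\ref{lem:rand}, and fix an outcome whose expected cost is at least the average. As $d\ge d^2/18$ for $d<18$, in every case $N$ blocks with parameter $H$ cost $\Omega(Nd^\kappa\ln H)$.

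For (i), use $S+1$ blocks, each of at most $H/\sigma=T/(S+1)$ days. The sequence that switches to each block's witness on the first day of that block is feasible and trades on at most $S$ days.

For (ii), use $N=\max\{1,\lfloor\sigma T/(10L)\rfloor\}\ge\sigma T/(20L)$ blocks, built with $L$ in place of $H$. If $N=1$, the block fits because $L\le\sigma T$, and its witness has zero turnover. If $N\ge2$, then $L=\ln(T/B)$. Between consecutive blocks, insert $2\lceil3L/\sigma\rceil\le8L/\sigma$ free days, during which $p_1$ rises linearly to $3L$ and returns to $0$ while $p_2,\dots,p_k$ stay at $0$. The total length is at most $9NL/\sigma\le T$. At the peak, the portfolio of every $\by\in[0,4m]^k$ is within $2ke^{4m-3L}$ of $\be_1$. Switching from one witness to the next at that moment has turnover at most
\[
4ke^{4m-3L}\le e^{-L}=B/T .
\]
There are fewer than $T$ switches, so the input belongs to $\mathcal I_{\rm turn}(B)$.
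\end{proof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the table of the introduction.

\begin{cor}\label{cor:main}
Let $n\ge d\ge2$ and $\sigma\in(0,1]$. With absolute implied constants, the minimax turnover is
\[
\begin{array}{lll}
\Theta\big(d^\kappa(S+1)\ln H\big) & \text{on }\mathcal I_{\rm days}(S), & \text{if }H\ge d^\alpha,\\[3pt]
\Theta\big(d^\kappa\sigma T(\ln L)/L\big) & \text{on }\mathcal I_{\rm turn}(B), & \text{if }L\ge d^\alpha\text{ and }B<\sigma^6T.
\end{array}
\]
The same holds for the minimax cost of relaxed strategies at any rate $\mu\ge\sigma$. In particular, when $T$ is sufficiently large in terms of $d$ and $\sigma$, the minimax turnover is $\Theta(d^\kappa\ln T)$ for $B=0$ and $\Theta(d^\kappa\sigma T\ln\ln T/\ln T)$ for $B=1$.
\end{cor}

\section{Concluding Remarks}

We determined the order of the worst-case commissions paid by an online ensemble whose hulls could have been followed with very few, or very small, trades. The bounds do not depend on the number of stocks. Price drift makes arbitrarily cheap trades in hindsight expensive to imitate, and it separates randomized from deterministic ensembles by a factor of order $d$.

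Our results concern commissions alone and make no claim about gross returns. The lower bounds use adversarial base algorithms, so particular collections of algorithms may be much cheaper to follow. Two questions remain open. One is the exact rate when $H$ or $L$ is smaller than $d^\alpha$. The other is computational: \dape\ maintains a grid whose size is exponential in $d$, and we do not know whether its guarantees can be achieved in time polynomial in $d$, $n$ and $T$.

\begin{thebibliography}{99}

\bibitem[Argue et~al.(2020a)]{AGGT20}
C.~J. Argue, A.~Gupta, G.~Guruganesh, and Z.~Tang.
Chasing convex bodies with linear competitive ratio. In \emph{SODA}, 2020.

\bibitem[Argue et~al.(2020b)]{AGG20}
C.~J. Argue, A.~Gupta, and G.~Guruganesh.
Dimension-free bounds for chasing convex functions. In \emph{COLT}, 2020.

\bibitem[Bansal et~al.(2015)]{Bansal15}
N.~Bansal, A.~Gupta, R.~Krishnaswamy, K.~Pruhs, K.~Schewior, and C.~Stein.
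A 2-competitive algorithm for online convex optimization with switching costs. In \emph{APPROX/RANDOM}, 2015.

\bibitem[Basu and Oertel(2017)]{BO17}
A.~Basu and T.~Oertel.
Centerpoints: a link between optimization and convex geometry. \emph{SIAM Journal on Optimization}, 27(2), 2017.

\bibitem[Blum and Kalai(1999)]{BK99}
A.~Blum and A.~Kalai.
Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35(3), 1999.

\bibitem[Borodin et~al.(1992)]{BLS92}
A.~Borodin, N.~Linial, and M.~Saks.
An optimal on-line algorithm for metrical task system. \emph{Journal of the ACM}, 39(4), 1992.

\bibitem[Bubeck et~al.(2019)]{BLLS19}
S.~Bubeck, Y.~T. Lee, Y.~Li, and M.~Sellke.
Competitively chasing convex bodies. In \emph{STOC}, 2019.

\bibitem[Chen et~al.(2024)]{CLY24}
X.~Chen, Y.~Li, and M.~Yannakakis.
Computing a fixed point of contraction maps in polynomial queries. In \emph{STOC}, 2024.

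\bibitem[Christianson(2026)]{Christianson26}
N.~Christianson.
A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

\bibitem[Cover(1991)]{Cover91}
T.~M. Cover.
Universal portfolios. \emph{Mathematical Finance}, 1(1), 1991.

\bibitem[Das et~al.(2013)]{DJB13}
P.~Das, N.~Johnson, and A.~Banerjee.
Online lazy updates for portfolio selection with transaction costs. In \emph{AAAI}, 2013.

\bibitem[Friedman and Linial(1993)]{FL93}
J.~Friedman and N.~Linial.
On convex body chasing. \emph{Discrete \& Computational Geometry}, 9(3), 1993.

\bibitem[G\"o\"os et~al.(2017)]{GPW17}
M.~G\"o\"os, T.~Pitassi, and T.~Watson.
Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.

\bibitem[Kozat and Singer(2011)]{KS11}
S.~S. Kozat and A.~C. Singer.
Universal semiconstant rebalanced portfolios. \emph{Mathematical Finance}, 21(2), 2011.

\bibitem[Rado(1946)]{Rado46}
R.~Rado.
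A theorem on general measure. \emph{Journal of the London Mathematical Society}, 21, 1946.

\bibitem[Raz and McKenzie(1999)]{RM99}
R.~Raz and P.~McKenzie.
Separation of the monotone NC hierarchy. \emph{Combinatorica}, 19(3), 1999.

\bibitem[Sellke(2020)]{Sellke20}
M.~Sellke.
Chasing convex bodies optimally. In \emph{SODA}, 2020. arXiv:1905.11968.

\bibitem[Uziel and El-Yaniv(2016)]{UE16}
G.~Uziel and R.~El-Yaniv.
Online learning of commission avoidant portfolio ensembles. arXiv:1605.00788, 2016.

\end{thebibliography}
\end{document}
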